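\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Nonparametric Difference-in-Differences with Continuous Treatments:
Three Periods Generically Replace the Crossing Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Haultf\oe uille, Hoderlein and Sasaki (2023) identify nonlinear time trends
and the effects of an endogenous continuous treatment from repeated
cross-sections, provided that the distribution functions of the treatment
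cross. The crossing point serves as a control group. We identify the same
parameters without a crossing. We use three periods, an observable overlap
condition, and rank similarity on one interval of treatment values. For every
design with overlap, including a pure location shift, identification is global
and holds outside a negligible set of structural functions. No functional form
is imposed. We also show that a crossing is necessary if rank similarity is
dropped or if there are only two periods, and that the overlap condition gives
the exact threshold for incommensurable location shifts. For equally spaced
shifts, we characterize the exceptional set by a condition on observed
quantile-quantile plots.

\bigskip\noindent\textbf{Keywords:} difference-in-differences, continuous
treatment, repeated cross-sections, no control group, generic identification,
metric entropy.
\end{abstract}

\section{Introduction}

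Difference-in-differences separates the effect of a treatment from that of time
by means of a group whose treatment stays the same. Athey and Imbens (2006)
showed that such a group reveals an entire nonlinear time trend.
D'Haultf\oe uille, Hoderlein and Sasaki (2023, henceforth DHS) carried this idea
over to continuous treatments in repeated cross-sections. They form groups by
rank in the treatment distribution. Where the cumulative distribution functions
(cdfs) of the treatment in two periods cross, one rank receives the same dose
twice. Their Theorem 1 uses this rank to identify the time trend, and then
average and quantile treatment effects.

\medskip Many policies leave no rank untouched. A general rise in benefits,
prices or schooling moves the whole distribution in one direction, and the cdfs
do not cross. As DHS point out, their theorem excludes even a pure location
shift.

\medskip This paper shows that a third period can take the place of the control
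group. We keep the stationarity and monotonicity assumptions of DHS. We add rank
similarity, in the sense of Chernozhukov and Hansen (2005), on an interval $J$
that contains the three doses of one rank. Heterogeneity outside $J$ is as
general as in DHS. Theorem~\ref{thm:main} states that the trends and all the
effects considered in Theorem 1 of DHS are then point identified, unless the
structural function belongs to a negligible set. The word ``generic'' refers to
the structural function only. The result holds for \emph{every} collection of
treatment distributions that overlap, with no differentiability or
transversality condition on them. Crossings may be combined freely with the new
source of identification. When only crossings are used, neither rank similarity
nor an exceptional set is involved, and we are back to the theorem of DHS.

\medskip The argument compares the sizes of two function spaces. A false time
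trend is a function of one variable, the outcome. With three periods, some
changes of dose can be reproduced by a chain of other changes, either exactly or
in the limit. A false trend must be consistent with a continuum of such chains,
and this determines the structural function on a whole rectangle of doses and
outcomes. There are too few functions of one variable for this to happen often.
The main work is to find such chains in an arbitrary design, with enough control
over their length.

\medskip Rank similarity and genericity are real costs, so we examine whether
the hypotheses can be dropped. Theorem~\ref{thm:nec} shows that without rank
similarity, crossings are necessary. It shows that they remain necessary with
two periods even under rank similarity, and that the overlap condition is sharp
for incommensurable location shifts. The linear model shows that the exceptional
set can be nonempty. Theorem~\ref{thm:exact} describes this set exactly for
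equally spaced shifts, and Theorem~\ref{thm:all} deals with effects between
arbitrary doses.

\medskip Section 2 contains the model, the main results and a comparison with
earlier work. Section 3 gives the two extensions, and Section 4 concludes. The
proofs are in the appendix.

\section{Model and Main Identification Results}

\subsection{Assumptions}

Let $Y_t(x)\in\R$ be the potential outcome in period $t\in\{1,\dots,T\}$ at dose
$x$, where $x$ ranges over an open interval $\X$. The data reveal the
distribution of $(Y_t,X_t)$ for each $t$, with $Y_t=Y_t(X_t)$. Write $F_t$ and
$Q_t$ for the cdf and quantile function of $X_t$, and set
\[
\X_t=\{x:0<F_t(x)<1\}\subset\X,\qquad V_t=F_t(X_t),\qquad q_t=Q_t\circ F_T .
\]
The parameters of interest are
\begin{align*}
\Delta^{ATT}(x,x')&=E[Y_T(x')-Y_T(x)\mid X_T=x],\\
\Delta^{QTT}(p,x,x')&=F^{-1}_{Y_T(x')|X_T}(p|x)-F^{-1}_{Y_T(x)|X_T}(p|x).
\end{align*}
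Statements about $\Delta^{ATT}$ presuppose that the two conditional means are
finite. The first two assumptions come from DHS.

\begin{assumption}[stationarity]\label{a:stat}
$Y_t(x)=g_t(U_t(x))$, and $H(u|x,v)=P(U_t(x)\le u\mid V_t=v)$ is the same in all
periods.
\end{assumption}

\begin{assumption}[monotone trends]\label{a:mono}
Each $g_t$ is strictly increasing, and $g_T$ is the identity $\id$.
\end{assumption}

\begin{assumption}[regularity]\label{a:reg}
Each $F_t$ is continuous, and strictly increasing on $\X_t$. The function $H$ is
continuous on $\R\times\X\times(0,1)$ and strictly increasing in $u$. Each $g_t$
maps $\R$ onto $\R$.
\end{assumption}

Assumption~\ref{a:reg} gives the outcome a continuous distribution with full
conditional support. DHS do not state a support condition, but one is needed to
invert conditional cdfs as they do. Another open interval of outcomes can be
handled by a change of scale. As in DHS, conditioning on $V_t=v$ allows us to
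substitute $Q_t(v)$ for $X_t$, so that
\begin{equation}\label{eq:obs}
P(Y_t\le y\mid V_t=v)=H\big(g_t^{-1}(y)\,\big|\,Q_t(v),v\big).
\end{equation}
By continuity, the data determine this function at every $v\in(0,1)$.

\medskip Now fix an open interval $J\subset\X$ and an integer $r\ge1$. Let $\D$
be the set of $C^r$ bijections of $\R$ with positive derivative. Let $\M$ be the
set of $m\in C^r(J\times\R)$ such that $m_x=m(x,\cdot)\in\D$ for all $x\in J$.

\begin{assumption}[rank similarity on $J$]\label{a:sim}
For $x\in J$, $U_t(x)=m(x,\varepsilon_t(x))$ with $m\in\M$, where
$G_v(u)=P(\varepsilon_t(x)\le u\mid V_t=v)$ depends on neither $x$ nor $t$.
Moreover, $g_t\in\D$ for all $t$.
\end{assumption}

Apart from smoothness, this says that the copula of $(U_t(x),V_t)$ is the same
for all $x\in J$. The copula itself is unrestricted, so the treatment may be
endogenous. Units may also change rank from one dose to another.

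\medskip A \emph{structure} is a choice of $(g_t)$ and $H$, and of $m$ and
$(G_v)$ when Assumption~\ref{a:sim} is imposed. A parameter is \emph{identified}
at a structure if it takes the same value at every structure that satisfies the
assumptions and generates the same data. The next definition replaces the
crossing condition. Given $J$, it involves only the treatment distributions.

\begin{definition}\label{d:link}
Periods $t$ and $t'$ \emph{cross} if $F_t(x)=F_{t'}(x)\in(0,1)$ for some $x$.
Periods $t_1,t_2,t_3$ \emph{overlap} if, for some $v\in(0,1)$, the doses
$x_j=Q_{t_j}(v)$ satisfy
\begin{gather}
x_1<x_2<x_3,\qquad [x_1,x_3]\subset J\cap\X_{t_2},\label{eq:ov1}\\
F_{t_3}(x_1)\ne F_{t_2}(x_1),\qquad F_{t_1}(x_3)\ne F_{t_2}(x_3).\label{eq:ov2}
\end{gather}
Two periods are \emph{linked} if they cross or belong to an overlapping triple.
They are \emph{connected} if a sequence of links joins them.
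\end{definition}

The three periods need not be in chronological order. If no two of them cross,
\eqref{eq:ov2} follows from \eqref{eq:ov1}. If $\X_t=J$ for all $t$ and no two
cdfs coincide on a subinterval of $J$, then any three periods overlap in some
order. Indeed, the three cdfs are then distinct on a dense open subset of $J$,
and we can choose $v$ with all three doses in that subset.

\subsection{Examples}

\subsubsection{Quantile Models with Location Shifts}

Let $Y_t(x)=f_t[\alpha(\varepsilon_t)+x\beta(\varepsilon_t)]$ and
$X_t=\gamma_t+\eta_t$, where $(\varepsilon_t,\eta_t)$ has the same distribution
in all periods. The outcome equation is the second example of DHS. It satisfies
Assumption~\ref{a:sim} if $f_t\in\D$ and $(x,u)\mapsto\alpha(u)+x\beta(u)$
belongs to $\M$. Suppose that $\eta_t$ has full support and
$\gamma_1<\gamma_2<\gamma_3$. No two of these periods cross. They overlap as
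soon as $J$ is longer than $\gamma_3-\gamma_1$.

\subsubsection{The Linear Model}\label{ss:lin}

Keep the same first stage, and let $Y_t(x)=\alpha_t+\beta x+\varepsilon_t$ with
$\alpha_T=\gamma_T=0$. For any $b$, replacing $(\beta,\alpha_t,\varepsilon_t)$
by $(\beta-b,\alpha_t+b\gamma_t,\varepsilon_t+b\eta_t)$ leaves the data
unchanged. This is the familiar age-period-cohort problem. Any identification
theorem that covers location shifts must therefore allow for exceptions.

\subsection{Main Identification Results}

From now on, we write the composition of maps by juxtaposition.

\subsubsection{Step 1: The Time Trends}\label{ss:trend}

Take two structures that generate the same data, and mark the second with
tildes. Let $\theta_t=\tilde g_t^{-1}g_t$. Since $\theta_T=\id$, it is enough to
show that $\theta_t=\theta_{t'}$ for linked periods. If $t$ and $t'$ cross at
$x$, with common rank $v$, then \eqref{eq:obs} gives
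\begin{equation}\label{eq:cross}
\theta_t=\tilde H(\cdot|x,v)^{-1}H(\cdot|x,v)=\theta_{t'} .
\end{equation}
This is the argument of DHS.

\medskip Consider next an overlapping triple, and relabel its periods $1,2,3$.
Under Assumption~\ref{a:sim}, the cdf in \eqref{eq:obs} is
$G_vm_{Q_t(v)}^{-1}g_t^{-1}$ whenever $Q_t(v)\in J$. For such $t$ and $v$,
\begin{equation}\label{eq:GG}
\tilde G_v^{-1}G_v=\tilde m_{Q_t(v)}^{-1}\,\theta_t\,m_{Q_t(v)} .
\end{equation}
The left side is free of $t$. For $i\in\{1,3\}$, define
\[
J_2=J\cap\X_2,\qquad s_i=Q_iF_2,\qquad h_i=\theta_2^{-1}\theta_i,\qquad
\nu_x=\tilde m_x^{-1}\theta_2m_x .
\]
Then $h_i\in\D$ and $\nu\in\M$, and \eqref{eq:GG} implies
\begin{equation}\label{eq:E}
\nu_x=\nu_z\,m_z^{-1}h_i\,m_z\qquad\text{whenever }x\in J_2\text{ and }
z=s_i(x)\in J .
\end{equation}
Let $\Ex$ be the set of $m\in\M$ for which, for some overlapping triple,
\eqref{eq:E} has a solution $(h_1,h_3,\nu)\in\D^2\times\M$ with
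$(h_1,h_3)\ne(\id,\id)$. This set depends only on $(F_t)$, $J$ and $r$. If
$m\notin\Ex$, linked periods have the same $\theta_t$. Our task is to show that
$\Ex$ is small.

\medskip We measure size in two ways. Give $\M$ the topology of locally uniform
convergence of the derivatives of orders $0,\dots,r$. It is then a Baire
space.\footnote{It is a $G_\delta$ subset of the Fr\'echet space
$C^r(J\times\R)$. For compact intervals $K_n$ exhausting $J$, it is defined by
the open conditions that $\partial_um>0$ on $K_n\times[-n,n]$ and that, for some
$u$, $m(\cdot,u)>n$ and $m(\cdot,-u)<-n$ on $K_n$.} Call $\xi\in C^r(\R^2)$ a
\emph{perturbation} if its partial derivatives of orders $0,\dots,r$ are bounded
by $1/2$ in absolute value. Let $m^\xi(x,u)$ be the unique $y$ such that
\begin{equation}\label{eq:pert}
y+\xi(x,y)=m(x,u).
\end{equation}
By the implicit function theorem, $m^\xi\in\M$, and $m^{\tau\xi}\to m$ in $\M$
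as $\tau\to0$.

\begin{definition}\label{d:neg}
A subset of $\M$ is \emph{negligible} if it lies in a set $\mathcal N$ with two
properties. First, $\mathcal N$ is a countable union of closed nowhere dense
sets. Second, there is a random perturbation $\xi$ such that
$P(m^{\tau\xi}\in\mathcal N)=0$ for every $m\in\M$ and every $\tau\in(0,1]$.
\end{definition}

The second property adapts the notion of a shy set of Hunt, Sauer and Yorke
(1992).

\subsubsection{Step 2: The Treatment Effects}

Once $g_t$ is known, we proceed as DHS do. For $x\in\X_T$ and $v=F_T(x)$,
equation \eqref{eq:obs} yields
\begin{equation}\label{eq:cf}
P\big(Y_T(q_t(x))\le y\mid X_T=x\big)=H(y|Q_t(v),v)=P(Y_t\le g_t(y)\mid V_t=v).
\end{equation}
The distribution of $Y_T(x)$ given $X_T=x$ is observed. We can now state the
main result.

\begin{theorem}\label{thm:main}
Fix $J$, $r$ and any cdfs $F_1,\dots,F_T$ allowed by Assumption~\ref{a:reg}.
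\begin{enumerate}
\item[(i)] The set $\Ex$ is negligible.
\item[(ii)] Suppose that Assumptions \ref{a:stat}--\ref{a:sim} hold and
$m\notin\Ex$. If $t$ is connected to $T$, then $g_t$,
$\Delta^{ATT}(x,q_t(x))$ and $\Delta^{QTT}(p,x,q_t(x))$ are identified for all
$x\in\X_T$ and $p\in(0,1)$.
\item[(iii)] If $t$ is connected to $T$ through crossings alone, the conclusion
of (ii) holds at every structure satisfying Assumptions
\ref{a:stat}--\ref{a:reg}.
\end{enumerate}
\end{theorem}

Part (iii) is Theorem 1 of DHS, together with their remark that crossings can be
chained, under our regularity conditions. Parts (i) and (ii) are new. They imply
that with $T\ge3$ and $\X_t=J$, all trends are generically identified in
\emph{any} design in which no two cdfs coincide on a subinterval of $J$. The
competing structures range over the whole model. They need not be generic or
close to the truth.

\subsubsection{The Role of Each Condition}

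The next theorem removes, in turn, rank similarity, the third period and
overlap. Its conclusions hold at every structure.

\begin{theorem}\label{thm:nec}
\begin{enumerate}
\item[(i)] Impose only Assumptions \ref{a:stat}--\ref{a:reg}. If $t$ is not
connected to $T$ through crossings, the identified set for $g_t$ consists of all
increasing bijections of $\R$.
\item[(ii)] Impose Assumptions \ref{a:stat}--\ref{a:sim} with $T=2$ and
$J=\X=\X_1=\X_2$. If $F_1$ and $F_2$ are $C^r$ with positive derivatives on $\X$
and do not cross, the identified set for $g_1$ is $\D$.
\item[(iii)] Impose Assumptions \ref{a:stat}--\ref{a:sim} with $T=3$ and
$J=\X=\R$. Let $X_t=\gamma_t+\eta_t$, where $\gamma_1<\gamma_2<\gamma_3$ and the
$\eta_t$ have a common distribution whose support has length $\ell$. If
$\ell>\gamma_3-\gamma_1$, the periods overlap. If $\ell<\gamma_3-\gamma_1$ and
$(\gamma_2-\gamma_1)/(\gamma_3-\gamma_2)$ is irrational, the identified set for
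$(g_1,g_2)$ is $\D^2$.
\end{enumerate}
\end{theorem}

In the three cases of failure, \eqref{eq:cf} shows that any given
$\Delta^{QTT}(p,x,q_t(x))$ can take any real value. Part (i) is a converse to
the theorem of DHS: going beyond crossings requires some further assumption. The
threshold in part (iii), the sum of the two shifts, is the one found by Fine and
Wilf (1965) for functions with two incommensurable periods.

\subsection{Relationship to Other Approaches}

\subsubsection{Panel Data}

In panels without stayers, de Chaisemartin, D'Haultf\oe uille and Vazquez-Bare
(2024) use either units with arbitrarily small treatment changes or a parametric
model. Chen (2026) avoids the crossing condition in a changes-in-changes model,
again through a panel with such quasi-stayers. Ishihara (2020) identifies a
time-varying nonseparable model with a scalar unobservable and no stayers. He
chains quantile-quantile maps across the joint support of the individual
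treatment paths. Repeated cross-sections do not reveal these paths, and
Theorem~\ref{thm:main} allows the change of dose to be bounded away from zero at
all ranks.

\subsubsection{Instrumental Variables}

Torgovitsky (2015) and D'Haultf\oe uille and F\'evrier (2015) identify
triangular models with a discrete instrument by iterating maps such as $s_1$ and
$s_3$. We borrow this device. Their instrument is excluded, which amounts to
knowing that $g_t=\id$. Here every iteration involves an unknown trend.
D'Haultf\oe uille, Hoderlein and Sasaki (2024) relax exclusion under a local
irrelevance condition, the counterpart of a crossing. Bruneel-Zupanc and Beyhum
(2024) pair the included instrument with a second, excluded variable under a
joint relevance condition. If $t$ is read as an instrument,
Theorem~\ref{thm:main} says that three values generically identify a monotone
direct effect with neither device.

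\subsubsection{Generic Identification}

Chen, Chernozhukov, Lee and Newey (2014) and Andrews (2017) show that
injectivity of certain linear operators is generic. Equation \eqref{eq:E} is
nonlinear, and we use a different tool. The comparison of metric entropies in
one and two variables goes back to the work of Vitushkin (1954) on Hilbert's
thirteenth problem, in the form given by Kolmogorov and Tikhomirov (1959).
Lemma~\ref{l:gap} below is a variant of classical facts on circle maps with a
gap; see Keener (1980). We prove it in the form we need.

\section{Extensions}

\subsection{An Exact Criterion for Equally Spaced Shifts}

Theorem~\ref{thm:main} does not say whether a given $m$ is exceptional. When the
treatment rises by the same amount each period, this can be read from the data.
Let
\[
\phi_v=F_{Y_2|V_2}(\cdot|v)^{-1}F_{Y_1|V_1}(\cdot|v)
\]
be the quantile-quantile plot of the outcome between periods 1 and 2 at rank
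$v$.

\begin{theorem}\label{thm:exact}
Impose Assumptions \ref{a:stat}--\ref{a:sim} with $T=3$ and $J=\X=\R$. Let
$X_t=\gamma t+\eta_t$, where $\gamma>0$ and the $\eta_t$ have a common
distribution with support $\R$. Then $(g_1,g_2)$ is identified if and only if
$\id$ is the only element of $\D$ that commutes with $\phi_{v'}^{-1}\phi_v$ for
all $v,v'$. This holds in particular if
\begin{enumerate}
\item[(a)] no point lies on the graphs of all the $\phi_v$, and
\item[(b)] two of these graphs meet in a nonempty bounded set.
\end{enumerate}
\end{theorem}

A crossing of two outcome plots thus takes over the role of a crossing of two
treatment cdfs. For instance, let $m(x,u)=\mu(x)+\sigma(x)u$. The maps
$m_{x+\gamma}m_x^{-1}$ are then affine. Conditions (a) and (b) hold, whatever
the trends, unless these lines are all parallel or all pass through one point.
They hold for $\gamma=1$, $\mu(x)=x$ and $\sigma(x)=\exp(x^2)$. In the linear
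model of Section~\ref{ss:lin}, the lines coincide.

\subsection{Effects between Arbitrary Doses}

Once the trends are known, the reasoning of D'Haultf\oe uille and F\'evrier
(2015) applies. Call a continuous function $d$ on $J$ \emph{invariant} if
$d(Q_t(v))=d(Q_{t'}(v))$ whenever both doses lie in $J$.

\begin{theorem}\label{thm:all}
Suppose that Assumptions \ref{a:stat}--\ref{a:sim} hold, $m\notin\Ex$ and all
periods are connected. Let $x\in J\cap\X_T$ and $x'\in J$. If $d(x)=d(x')$ for
every invariant $d$, then $\Delta^{ATT}(x,x')$ and $\Delta^{QTT}(p,x,x')$ are
identified.
\end{theorem}

Take three location shifts with full support, $J=\R$, and
$(\gamma_2-\gamma_1)/(\gamma_3-\gamma_2)$ irrational. An invariant function has
two incommensurable periods, so it is constant. The effects between any two
doses are then generically identified, although no two cdfs cross.

\section{Conclusion}

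Under rank similarity on an interval of doses, three overlapping periods
generically identify nonlinear trends and treatment effects without a control
group. None of these conditions can simply be dropped. Two questions remain
open. Our genericity result concerns each finite order of smoothness $r$, and we
describe the exceptional set explicitly only for equally spaced shifts. We also
do not study estimation, for which the moduli in Lemma~\ref{l:chain} suggest
that the design will matter.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K. (2017). Examples of $L^2$-complete and
boundedly-complete distributions. \emph{Journal of Econometrics} 199.
\item Athey, S. and G. Imbens (2006). Identification and inference in nonlinear
difference-in-differences models. \emph{Econometrica} 74.
\item Bruneel-Zupanc, C. and J. Beyhum (2024). Identification with possibly
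invalid IVs. arXiv:2401.03990.
\item Chen, X., V. Chernozhukov, S. Lee and W. Newey (2014). Local
identification of nonparametric and semiparametric models. \emph{Econometrica}
82.
\item Chen, Z. (2026). Changes-in-changes with a continuous treatment.
arXiv:2612.32154.
\item Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment
effects. \emph{Econometrica} 73.
\item de Chaisemartin, C., X. D'Haultf\oe uille and G. Vazquez-Bare (2024).
Difference-in-difference estimators with continuous treatments and no stayers.
\emph{AEA Papers and Proceedings} 114.
\item D'Haultf\oe uille, X. and P. F\'evrier (2015). Identification of
nonseparable triangular models with discrete instruments. \emph{Econometrica}
83.
\item D'Haultf\oe uille, X., S. Hoderlein and Y. Sasaki (2023). Nonparametric
difference-in-differences in repeated cross-sections with continuous treatments.
\emph{Journal of Econometrics} 234. arXiv:2104.14458.
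\item D'Haultf\oe uille, X., S. Hoderlein and Y. Sasaki (2024). Testing and
relaxing the exclusion restriction in the control function approach.
\emph{Journal of Econometrics} 240.
\item Fine, N. and H. Wilf (1965). Uniqueness theorems for periodic functions.
\emph{Proceedings of the American Mathematical Society} 16.
\item Hunt, B., T. Sauer and J. Yorke (1992). Prevalence: a
translation-invariant ``almost every'' on infinite-dimensional spaces.
\emph{Bulletin of the American Mathematical Society} 27.
\item Ishihara, T. (2020). Identification and estimation of time-varying
nonseparable panel data models without stayers. \emph{Journal of Econometrics}
215.
\item Keener, J. (1980). Chaotic behavior in piecewise continuous difference
equations. \emph{Transactions of the American Mathematical Society} 261.
\item Kolmogorov, A. N. and V. M. Tikhomirov (1959). $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi
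Matematicheskikh Nauk} 14.
\item Torgovitsky, A. (2015). Identification of nonseparable models using
instruments with small support. \emph{Econometrica} 83.
\item van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\item Vitushkin, A. G. (1954). On Hilbert's thirteenth problem. \emph{Doklady
Akademii Nauk SSSR} 95.
\end{list}}

\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proofs}

All intervals below have nonempty interior, and $I^\circ$ denotes the interior
of $I$.

\subsection{Theorem \ref{thm:main}}

Parts (ii) and (iii) follow from \eqref{eq:cross}, \eqref{eq:E} and
\eqref{eq:cf}. Part (i) rests on three lemmas. The first two construct chains of
doses. The third uses them to show that a false trend determines $m$ on a
rectangle.

\begin{lemma}[Maps with a gap]\label{l:gap}
Let $a<w<b$ and $a<a'<b'<b$. Let $R:[a,b)\to[a,b)$ be an increasing
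homeomorphism from $[a,w)$ onto $[b',b)$, and from $[w,b)$ onto $[a,a')$. Then
at least one of the following holds.
\begin{enumerate}
\item[(P)] For some $p\ge1$, $R^p$ is the identity on an open interval.
\item[(W)] Every open subinterval of $(a,b)$ contains an open interval $O$ such
that the sets $R^n(O)$, $n\ge0$, are pairwise disjoint intervals.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (P) fails, and let $O_0\subset(a,b)$ be an open interval. It is
enough to find an open interval $O\subset O_0$ with pairwise disjoint iterates.
Indeed, $R$ is injective, so at most one point of such an $O$ has $w$ in its
forward orbit. The iterates of a subinterval that omits this point are
intervals.

The gap $\Gamma=[a',b')$ is the complement of the range of $R$. Hence the sets
$R^n(\Gamma)$, $n\ge0$, are pairwise disjoint. Each is a finite union of
half-open intervals. If $O_0$ meets one of them, any open interval $O$ in the
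intersection will do.

Otherwise $O_0$ lies in $N=[a,b)\setminus\bigcup_{n\ge0}R^n(\Gamma)$, which $R$
maps bijectively onto itself. Glue $b$ to $a$ to form a circle. Let $S=R^{-1}$
off $\Gamma$, and $S=a$ on $\Gamma$. The map $S$ is continuous and locally
nondecreasing on the circle, and it is a bijection of $N$. It therefore sends
each connected component of $N$ into a component. The component $N_0$ that
contains $O_0$ is a proper arc, which we regard as an interval.

If no $S^n$, $n\ge1$, maps $N_0$ into itself, take $O=O_0$. Otherwise let $p$ be
the least such $n$. The map $S^p$ is continuous and increasing on $N_0$, and it
is not the identity on $O_0$ because (P) fails. Choose an open interval
$O\subset O_0$ disjoint from $S^p(O)$. Orbits of $S^p$ in $N_0$ are monotone, so
$S^{np}(O)$ misses $O$ for all $n\ge1$. If $p$ does not divide $n$, then
$S^n(O)$ lies in another component.

In both situations, $S^n(O)\cap O=\emptyset$ for all $n\ge1$. Since $SR=\id$, we
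also have $R^n(O)\cap O=\emptyset$. By injectivity, the sets $R^n(O)$ are
pairwise disjoint.
\end{proof}

Fix an overlapping triple, labelled as in Section~\ref{ss:trend}. The maps $s_1$
and $s_3$ are continuous and strictly increasing on $J_2$, and $s_i(x)=x$ if and
only if $F_i(x)=F_2(x)$. By Definition~\ref{d:link}, the open set
\[
\mathcal C=\{c\in J_2:\ s_1(c)<c<s_3(c),\ \ s_1(c),s_3(c)\in J_2,\ \
s_3s_1(c)\ne s_1(c),\ \ s_1s_3(c)\ne s_3(c)\}
\]
is nonempty. Taking $z=x$ in \eqref{eq:E} shows that
\begin{equation}\label{eq:fix}
h_i=\id\quad\text{if $s_i$ has a fixed point in $J_2$.}
\end{equation}
We treat solutions with $h_1\ne\id$. We may thus assume that $s_1$ has no fixed
point, so that $s_1<\id$ on $J_2$. Solutions with $h_3\ne\id$ are handled by
reversing the dose axis and exchanging the labels 1 and 3.

Given a compact interval $K\subset J_2$, a \emph{step of type $i$} is a pair
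$(x,z)\in K^2$ with $z=s_i(x)$. We call $z$ its \emph{arrival}. Equation
\eqref{eq:E} involves $m$ only at the arrival.

\begin{lemma}[Closing the chains]\label{l:chain}
There are compact intervals $K\subset J_2$, $Z\subset K$ and
$I=s_1(Z)\subset K$, and a function $\omega$ with $\omega(\delta)\ge\delta$ and
$\omega(\delta)=o(\sqrt\delta)$ as $\delta\downarrow0$, with the following
property. Let $\delta>0$, and let $d:K\to\R$ be $1$-Lipschitz. Suppose that
\begin{enumerate}
\item[(a)] $|d(x)-d(z)|\le\delta$ for every step $(x,z)$ with $z\notin I^\circ$;
\item[(b)] if $s_3$ has a fixed point in $J_2$, then $d(x)=d(z)$ for every step
of type 3.
\end{enumerate}
Then $|d(x)-d(s_1(x))|\le\omega(\delta)$ for all $x\in Z$.
\end{lemma}

\begin{proof}
In each case below we pick $c\in\mathcal C$, and then $K$ with
$[s_1(c),s_3(c)]\subset K^\circ$. Whatever $Z$ is, (a) implies
\begin{equation}\label{eq:end}
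|d(x_0)-d(s_1(x_0))|\le\delta\quad\text{at an endpoint $x_0$ of $Z$.}
\end{equation}

\emph{Case 1: $s_3$ has a fixed point in $J_2$.} Take any $c$, and let $K$
contain a fixed point. Consider $x\in K^\circ$ with $s_3(x)\ne x$. It is
interior to a compact subinterval of $K$ whose only fixed point is an endpoint
$x^*$. One of $s_3$ and $s_3^{-1}$ maps this subinterval into itself, and its
iterates converge to $x^*$. By (b) and continuity, $d$ is constant near $x$.
This applies to $x=c$ and to $x=s_1(c)$. Hence $d(x)-d(s_1(x))$ is constant on a
small interval $Z$ around $c$, which does not depend on $d$. By \eqref{eq:end},
we can take $\omega(\delta)=\delta$.

In the remaining cases, $s_1<\id<s_3$ on $J_2$.

\emph{Case 2: $s_1s_3=s_3s_1$ on $\mathcal C$.} Take any $c$ and a small
interval $Z$ around it. For $x\in Z$, the steps
\[
(x,s_3(x)),\qquad(s_3(x),s_1s_3(x)),\qquad(s_1(x),s_3s_1(x))
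\]
join $x$ to $s_1(x)$. Their arrivals are close to $s_3(c)$ or $s_3s_1(c)$, both
of which lie in $(s_1(c),s_3(c)]$. They are therefore in $K\setminus I$ if $Z$
is small enough. We can take $\omega(\delta)=3\delta$.

\emph{Case 3: $s_1s_3(c)\ne s_3s_1(c)$ for some $c\in\mathcal C$.} Let
$e=s_3s_1(c)$. Both $e$ and $s_1s_3(c)$ lie in $(s_1(c),s_3(c))$. We construct a
map $R$ as in Lemma~\ref{l:gap}.
\begin{itemize}
\item If $s_1s_3(c)<e$, set $w=c$, $a=s_1(c)$ and $b=s_3(c)$. Let $R=s_3$ on
$[a,w)$ and $R=s_1$ on $[w,b)$. Then $a'=s_1s_3(c)<e=b'$.
\item If $s_1s_3(c)>e$, we use the inverse maps. The map $s_3^{-1}$ sends
$[e,s_3(c)]$ onto $[s_1(c),c]$, and $s_1^{-1}$ sends $[s_1(c),s_1s_3(c)]$ onto
$[c,s_3(c)]$. Choose $w\in(e,s_1s_3(c))$ so close to $e$ that $s_3^{-1}(w)<e$.
Set $a=s_3^{-1}(w)\in(s_1(c),c)$ and $b=s_1^{-1}(w)\in(c,s_3(c))$, so that
$a<e<w<b$. Let $R=s_1^{-1}$ on $[a,w)$ and $R=s_3^{-1}$ on $[w,b)$. Then
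$a'=s_3^{-1}(b)<c<s_1^{-1}(a)=b'$.
\end{itemize}
In both constructions, $[a,b]\subset[s_1(c),s_3(c)]$ and $c,e\in(a,b)$.
Moreover, either all pairs $(x,R(x))$ are steps, or all pairs $(R(x),x)$ are.

Suppose that (P) holds, and take $p$ minimal. After removing finitely many
points, we obtain an open interval on which $R^p=\id$ and each iterate of which
is an interval within one branch of $R$. For $0<n<p$, the fixed points of $R^n$
form a relatively closed, nowhere dense subset of it. So some point has exact
period $p$, and a small compact interval around it has $p$ disjoint iterates.
These form a cycle, and each is the set of arrivals for exactly one of the $p$
moves in the cycle. One branch of $R$ moves up and the other moves down, so some
move is of type 1. Let $I$ be its set of arrivals, and let $Z=s_1^{-1}(I)$. The
other $p-1$ moves join $x\in Z$ to $s_1(x)$ and have arrivals outside $I$. We
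can take $\omega(\delta)=p\delta$.

Suppose instead that (W) holds. Take an open interval $O_0\subset(a,c)$ so close
to $c$ that $s_1(O_0)\subset K$ and $s_3s_1(O_0)\subset(a,b)$. Apply (W) to
$O_0$, and then to the image of the resulting interval under $s_3s_1$. This
gives a compact interval $Z\subset O_0$ such that each of the sequences $R^n(Z)$
and $R^ns_3s_1(Z)$ consists of pairwise disjoint intervals. If $\lambda_n$ is
the sum of the lengths of their $n$th terms, then $\sum_n\lambda_n<\infty$.

The interval $I=s_1(Z)$ lies strictly to the left of $s_1(c)\le a$. Thus (a)
applies to every step whose arrival is in $[a,b]$. Let $x\in Z$, and let $x_0$
be an endpoint of $Z$. Following the orbits of these two points, and using the
Lipschitz bound at the end, we obtain
\[
|d(x)-d(x_0)|+|d(s_1(x))-d(s_1(x_0))|\le 2n\delta+2(n+1)\delta+\lambda_n .
\]
By \eqref{eq:end}, we can take
$\omega(\delta)=\inf_{n\ge0}\{(4n+3)\delta+\lambda_n\}$. To bound it, fix
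$\epsilon>0$ and let $n_0=\lceil\epsilon/\sqrt\delta\,\rceil$. Some
$n\in[n_0,2n_0)$ satisfies
\[
\lambda_n\le\frac1{n_0}\sum_{l\ge n_0}\lambda_l=o(\sqrt\delta).
\]
Hence $\limsup_{\delta\downarrow0}\omega(\delta)/\sqrt\delta\le8\epsilon$, and
$\epsilon$ is arbitrary.
\end{proof}

We now sort the solutions of \eqref{eq:E} into countably many classes. Let
$\pi=(A,B,W,L)$, where $A,B,W$ are compact intervals with rational endpoints and
$L\ge1$ is an integer. A solution $(m,h_1,h_3,\nu)$ is \emph{of class $\pi$} if,
for all $x,x',z\in K$ and $i\in\{1,3\}$:
\begin{enumerate}
\item[(C1)] $h_1(A)\cap A=\emptyset$;
\item[(C2)] $\nu_x^{-1}\nu_{x'}m_z^{-1}(A)\subset B$, and in particular
$A\subset m_z(B)$;
\item[(C3)] $m_z(B)\cup h_im_z(B)\subset W$;
\item[(C4)] $|\partial_x\nu|\le L$ and $1/L\le\partial_u\nu\le L$ on
$K\times B$;
\item[(C5)] on $W$, the first derivatives of $h_i$ and $\nu_zm_z^{-1}$ lie in
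$[1/L,L]$, and the derivatives of $h_i$ of orders $0,\dots,r$ are bounded by $L$
in absolute value.
\end{enumerate}
Every solution with $h_1\ne\id$ is of some class: choose $A$, $B$, $W$ and $L$
in that order, using continuity and compactness. Let $\Ex_\pi$ be the set of $m$
that occur in a solution of class $\pi$.

\begin{lemma}[A false trend determines $m$ on a rectangle]\label{l:comp}
There is a constant $C_1$, depending only on $L$, with the following property.
Let $(m,h_1,h_3,\nu)$ and $(\bar m,\bar h_1,\bar h_3,\bar\nu)$ be solutions of
class $\pi$, and let $\delta>0$. Suppose that $|h_i-\bar h_i|\le\delta$ on $W$
for $i=1,3$, and that
\begin{equation}\label{eq:out}
|m(z,u)-\bar m(z,u)|\le\delta\quad\text{if }(z,u)\in K\times B\text{ and }
(z,m(z,u))\notin I^\circ\times A .
\end{equation}
Then $|m-\bar m|\le C_1\omega(\delta)$ on $K\times B$.
\end{lemma}

\begin{proof}
We only need to consider $(z_0,u_0)$ with $z_0\in I^\circ$ and
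$y=m(z_0,u_0)\in A$. Write $z_0=s_1(x_0)$ with $x_0\in Z$. For $x\in K$, define
\[
u(x)=\nu_x^{-1}\nu_{x_0}(u_0),\qquad d(x)=\bar\nu_x(u(x)).
\]
By (C2), $u(x)\in B$. By (C4), $u$ is $L^2$-Lipschitz and $d$ is
$(L+L^3)$-Lipschitz.

Let $(x,z)$ be a step of type $i$. Equation \eqref{eq:E} for the first solution
gives
\begin{equation}\label{eq:u}
m_z(u(z))=h_im_z(u(x)).
\end{equation}
Let $\kappa=\bar\nu_z\bar m_z^{-1}$. Equation \eqref{eq:E} for the second
solution gives $d(x)=\kappa\bar h_i\bar m_z(u(x))$, while
$d(z)=\kappa\bar m_z(u(z))$. By (C3) and (C5),
\begin{equation}\label{eq:bil}
L^{-1}D\le|d(x)-d(z)|\le LD,\qquad
D=\big|\bar h_i\bar m_z(u(x))-\bar m_z(u(z))\big| .
\end{equation}
If $z\notin I^\circ$, then \eqref{eq:out}, \eqref{eq:u} and (C5) yield
$D\le(L+2)\delta$. If $s_3$ has a fixed point, then $h_3=\bar h_3=\id$ by
\eqref{eq:fix}. In that case $u(z)=u(x)$ and $D=0$ for all steps of type 3. So
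Lemma~\ref{l:chain} applies to $d/C_0$, where $C_0=3L^3$. It gives
$|d(x_0)-d(z_0)|\le C_0\omega(\delta)$.

Now apply \eqref{eq:bil} to the step $(x_0,z_0)$. Since $u(x_0)=u_0$,
\[
\big|\bar h_1(\bar m(z_0,u_0))-\bar m(z_0,u(z_0))\big|\le LC_0\omega(\delta).
\]
By \eqref{eq:u}, $m(z_0,u(z_0))=h_1(y)$, which is outside $A$ by (C1). Hence
\eqref{eq:out} places $\bar m(z_0,u(z_0))$ within $\delta$ of $h_1(y)$, and so
within $2\delta$ of $\bar h_1(y)$. As $\bar h_1'\ge1/L$ on $W$, we conclude that
$|\bar m(z_0,u_0)-y|\le L(LC_0+2)\omega(\delta)$.
\end{proof}

The proof of part (i) also uses the following entropy bound (Kolmogorov and
Tikhomirov, 1959; van der Vaart and Wellner, 1996, Theorem 2.7.1). Consider the
$C^r$ functions on a compact interval $W$ whose derivatives of orders
$0,\dots,r$ are bounded by $L$. For $0<\delta\le1$, they can be covered by at
most $\exp(C\delta^{-1/r})$ balls of radius $\delta$ in the supremum norm, where
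$C$ depends only on $W$, $L$ and $r$. Consequently, there is $C_2$ such that any
family of pairs of such functions, at mutual distance greater than $\delta$, has
at most $\exp(C_2\delta^{-1/r})$ members.

\medskip\emph{The random perturbation.} There are finitely many triples, and two
choices of the index $i$ with $h_i\ne\id$. Replace $\omega$ by the maximum of
the corresponding functions from Lemma~\ref{l:chain}. Let $\psi$ be a $C^\infty$
function supported in $(-1/2,1/2)^2$ with $\psi(0)=1$, and let $C_\psi$ bound
its partial derivatives of orders $0,\dots,r$. For $j\ge1$, set
\[
\rho_j=\frac{k_j^{-r}}{2^{j+1}C_\psi},\qquad\delta_j=(j/k_j^2)^r,
\]
where the integer $k_j\ge j$ is so large that
\begin{equation}\label{eq:kj}
\omega(\delta_j)\le\rho_j/j .
\end{equation}
This is possible because, for fixed $j$, $\omega((j/k^2)^r)=o(k^{-r})$ as
$k\to\infty$. With independent uniform signs $\sigma_{j,n}\in\{-1,1\}$, define
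\[
\xi(x,y)=\sum_{j\ge1}\rho_j\sum_{n\in\mathbb Z^2}\sigma_{j,n}\,
\psi\big(k_j(x,y)-n\big).
\]
The terms of level $j$ have disjoint supports. They lie in the squares of side
$1/k_j$ centred at the points $n/k_j$. The series converges in $C^r$, and $\xi$
is a perturbation. For given $m$ and $\tau$, $m^{\tau\xi}$ depends continuously
on the signs in the product topology, so the events below are measurable.

\medskip\emph{The counting argument.} Fix $m\in\M$, $\tau\in(0,1]$ and $\pi$.
Let $\overline{\Ex}_\pi$ be the closure of $\Ex_\pi$ in $\M$. We claim that
\begin{equation}\label{eq:zero}
P\big(m^{\tau\xi}\in\overline{\Ex}_\pi\big)=0 .
\end{equation}
Let $N_j$ be the number of closed squares of level $j$ contained in
$I^\circ\times A^\circ$, and let $\Omega$ be their union. There is $c_0>0$ such
that $N_j\ge c_0k_j^2$ for all large $j$. Take such a $j$ with
$j>(C_1+1)/\tau$, and condition on all signs other than these $N_j$. For each
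value $\sigma$ of the remaining signs, write $\xi_\sigma$ for $\tau\xi$, and
$m[\sigma]$ for $m^{\tau\xi}$. Let $\Sigma$ be the set of $\sigma$ such that
$m[\sigma]\in\overline{\Ex}_\pi$.

Choose $\zeta\in(0,\delta_j/2]$ smaller than the distance from $\Omega$ to the
complement of $I^\circ\times A^\circ$. For each $\sigma\in\Sigma$, choose a
solution $(\hat m[\sigma],h_1^\sigma,h_3^\sigma,\nu^\sigma)$ of class $\pi$ with
$|\hat m[\sigma]-m[\sigma]|\le\zeta$ on $K\times B$. We show that the pairs
$(h_1^\sigma,h_3^\sigma)$ are at mutual distance greater than $\delta_j$ on $W$.

Suppose that this fails for some $\sigma\ne\sigma'$. Let $(z,u)\in K\times B$
satisfy $(z,\hat m[\sigma](z,u))\notin I^\circ\times A$. Then
$(z,m[\sigma](z,u))\notin\Omega$. Since $\xi_\sigma=\xi_{\sigma'}$ off $\Omega$,
\eqref{eq:pert} gives $m[\sigma](z,u)=m[\sigma'](z,u)$. Thus $\hat m[\sigma]$
and $\hat m[\sigma']$ satisfy \eqref{eq:out} with $\delta=\delta_j$. By
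Lemma~\ref{l:comp} and \eqref{eq:kj},
\begin{equation}\label{eq:close}
|m[\sigma]-m[\sigma']|\le(C_1+1)\,\omega(\delta_j)<\tau\rho_j
\quad\text{on }K\times B .
\end{equation}
On the other hand, let $(z,y)$ be the centre of a square on which $\sigma$ and
$\sigma'$ differ. By (C2), $\hat m[\sigma](z,\cdot)$ takes both values
$y\pm\zeta\in A$ on $B$. Hence $y=m[\sigma](z,u)$ for some $u\in B$. Let
$y'=m[\sigma'](z,u)$. By \eqref{eq:pert},
$y+\xi_\sigma(z,y)=y'+\xi_{\sigma'}(z,y')$, and therefore
\[
2\tau\rho_j=|\xi_\sigma(z,y)-\xi_{\sigma'}(z,y)|
=|y'-y+\xi_{\sigma'}(z,y')-\xi_{\sigma'}(z,y)|\le\tfrac32|y'-y| .
\]
This contradicts \eqref{eq:close}.

The entropy bound now gives
$\#\Sigma\le\exp(C_2\delta_j^{-1/r})=\exp(C_2k_j^2/j)$, whatever the
conditioning signs. It follows that
\[
P\big(m^{\tau\xi}\in\overline{\Ex}_\pi\big)\le\exp(C_2k_j^2/j)\,2^{-c_0k_j^2}.
\]
The right side tends to zero as $j\to\infty$, which proves \eqref{eq:zero}.

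\medskip\emph{Conclusion.} Let $m\in\M$. By \eqref{eq:zero}, some realization of
$\xi$ satisfies $m^{\xi/n}\notin\overline{\Ex}_\pi$ for all $n\ge1$. Since
$m^{\xi/n}\to m$, the closed set $\overline{\Ex}_\pi$ is nowhere dense. Let
$\mathcal N$ be the union of these sets over all $\pi$, all overlapping triples
and both indices $i$. This countable union contains $\Ex$ and has both
properties in Definition~\ref{d:neg}. \qed

\subsection{Theorem \ref{thm:nec}}

Any continuous family of cdfs $\tilde H(\cdot|x,v)$ can be realized by taking
$U_t(x)$ to be the quantile of $\tilde H(\cdot|x,V_t)$ at a uniform variable
independent of $V_t$. It is therefore enough to construct the functions that
make up a structure.

\medskip\emph{Part (i).} Let $\mathcal S$ consist of $t$ and the periods
connected to it through crossings, so that $T\notin\mathcal S$. Let $g$ be an
increasing bijection of $\R$, and let $\theta=g^{-1}g_t$. The sets
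\[
\{(Q_{t'}(v),v):t'\in\mathcal S,\ 0<v<1\}\quad\text{and}\quad
\{(Q_{t'}(v),v):t'\notin\mathcal S,\ 0<v<1\}
\]
are disjoint and closed in $\X\times(0,1)$. Take a continuous function $\chi$
with values in $[0,1]$, equal to 1 on the first set and to 0 on the second.
Define
\[
\tilde H(u|x,v)=\chi(x,v)H(\theta^{-1}(u)|x,v)+(1-\chi(x,v))H(u|x,v).
\]
Let $\tilde g_{t'}=g_{t'}\theta^{-1}$ for $t'\in\mathcal S$, and
$\tilde g_{t'}=g_{t'}$ otherwise. Assumptions \ref{a:stat}--\ref{a:reg} hold,
\eqref{eq:obs} is unchanged, and $\tilde g_t=g$.

\medskip For the other two parts, we reverse the derivation of \eqref{eq:E}.
Suppose that $J=\X$. Let $\theta_t\in\D$ be given, with $\theta_T=\id$, and let
$h_i=\theta_2^{-1}\theta_i$. If $\nu\in\M$ solves \eqref{eq:E} for every period
$i\ne2$, set
\begin{equation}\label{eq:alt}
\tilde g_t=g_t\theta_t^{-1},\qquad\tilde m_x=\theta_2m_x\nu_x^{-1},\qquad
\tilde G_v=G_v\nu_{Q_2(v)}^{-1}.
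\end{equation}
Then $\tilde G_v\tilde m_{Q_t(v)}^{-1}\tilde g_t^{-1}=G_vm_{Q_t(v)}^{-1}g_t^{-1}$
for all $t$ and $v$. So \eqref{eq:alt} is a structure that generates the same
data. It remains to solve \eqref{eq:E} for arbitrary $h_i\in\D$.

\medskip\emph{Part (ii).} Here $s_1$ is an increasing $C^r$ diffeomorphism of
$\X$ without fixed points. The map
\[
\Lambda(x,u)=\big(s_1(x),\,m_{s_1(x)}^{-1}h_1m_{s_1(x)}(u)\big)
\]
is a $C^r$ diffeomorphism of $\X\times\R$, and \eqref{eq:E} reads
$\nu\circ\Lambda=\nu$. Fix $x_0\in\X$. Let $\chi\ge0$ be smooth, compactly
supported in $\X$, and positive on the closed interval between $x_0$ and
$s_1(x_0)$. With $f(x,u)=\chi(x)u$, define
$\nu=\sum_{n\in\mathbb Z}f\circ\Lambda^n$. The sum is locally finite, and
$\nu\circ\Lambda=\nu$. Every orbit of $s_1$ meets $\{\chi>0\}$, so each $\nu_x$
is a nonempty finite sum of positive multiples of elements of $\D$. Hence
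$\nu\in\M$.

\medskip\emph{Part (iii).} Let $\alpha=\gamma_2-\gamma_1$ and
$\beta=\gamma_3-\gamma_2$. Translate doses so that $\X_2=(0,\ell)$. Then
$s_1(x)=x-\alpha$ and $s_3(x)=x+\beta$. If $\ell>\alpha+\beta$,
Definition~\ref{d:link} holds with any $x_2\in(\alpha,\ell-\beta)$.

Now let $\ell<\alpha+\beta$, with $\alpha/\beta$ irrational. Take a smooth
$\chi:\R\to[0,1]$ that equals 1 on $[0,\ell]$ and is supported in a closed
interval shorter than $\alpha+\beta$. For $\nu\in\M$, define
\begin{align*}
(\mathcal T\nu)_z={}&\big[1-\chi(z+\alpha)-\chi(z-\beta)\big]\,\id\\
&+\chi(z+\alpha)\,\nu_{z+\alpha}m_z^{-1}h_1^{-1}m_z
+\chi(z-\beta)\,\nu_{z-\beta}m_z^{-1}h_3^{-1}m_z .
\end{align*}
At most one of $\chi(z+\alpha)$ and $\chi(z-\beta)$ is nonzero. This is
therefore a convex combination, and $\mathcal T$ maps $\M$ into $\M$. Because
$\chi=1$ on $\X_2$, a fixed point of $\mathcal T$ solves \eqref{eq:E}.

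Note that $z-\beta\equiv z+\alpha$ modulo $\alpha+\beta$. So
$(\mathcal T^N\nu)_z$ can depend on $\nu$ only if each of
$z+\alpha,\dots,z+N\alpha$ lies in the support of $\chi$ modulo $\alpha+\beta$.
This support omits an open arc of the circle, and rotation by $\alpha$ is an
irrational rotation. For large $N$, every $N$ consecutive points of an orbit
meet that arc. Hence $\mathcal T^N$ is constant on $\M$, and its value is a
fixed point of $\mathcal T$. \qed

\subsection{Theorem \ref{thm:exact}}

With $z=x+\gamma$, system \eqref{eq:E} states that, for all $x\in\R$,
\[
\nu_z=\nu_xm_x^{-1}h_1m_x,\qquad\nu_x=\nu_zm_z^{-1}h_3m_z .
\]
By the proof of Theorem~\ref{thm:nec}(ii), the first equation has a solution
$\nu\in\M$ for every $h_1\in\D$. Given the first equation, the second is
equivalent to $h_3=e_xh_1^{-1}e_x^{-1}$ for all $x$, where
$e_x=m_{x+\gamma}m_x^{-1}$. Such an $h_3$ exists if and only if $h_1$ commutes
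with all the maps $e_{x'}^{-1}e_x$, and then $h_3=\id$ if and only if $h_1=\id$.
Each solution yields an equivalent structure through \eqref{eq:alt}, with
$\theta_2=h_3^{-1}$ and $\theta_1=h_3^{-1}h_1$. Finally,
$\phi_v=g_2e_{Q_1(v)}g_1^{-1}$, so that
\[
\phi_{v'}^{-1}\phi_v=g_1\,e_{Q_1(v')}^{-1}e_{Q_1(v)}\,g_1^{-1}.
\]
Conjugating by $g_1$ gives the stated equivalence.

Now assume (a) and (b), and let $h\in\D$ commute with all the maps
$\phi_{v'}^{-1}\phi_v$. By (b), one of these maps has a nonempty compact set of
fixed points. The increasing map $h$ sends this set onto itself, so it fixes its
maximum. Let $y$ be any fixed point of $h$. Then $h$ fixes
$\phi_{v'}^{-1}\phi_v(y)$ for all $v,v'$. By continuity, these points form a
connected set. By (a), and after exchanging $v$ and $v'$, this set has points on
both sides of $y$. The set of fixed points of $h$ is thus nonempty, open and
closed, and $h=\id$. \qed

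\subsection{Theorem \ref{thm:all}}

Consider an equivalent structure. By Theorem~\ref{thm:main}, $\theta_t=\id$ for
all $t$. Equation \eqref{eq:GG} then shows that
$z\mapsto\tilde m_z^{-1}m_z(u)$ is invariant for each $u$. Hence
$\tilde m_x^{-1}m_x=\tilde m_{x'}^{-1}m_{x'}$, which means that $m_xm_{x'}^{-1}$
is identified. By Assumption~\ref{a:sim},
\[
P\big(Y_T(x')\le y\mid X_T=x\big)=P\big(Y_T\le m_xm_{x'}^{-1}(y)\mid X_T=x\big).
\]
The counterfactual distribution is therefore identified, and so are both
effects. \qed

\end{document}
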